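# Localization Can Be Harder than Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does it always help to know the shape of the object one is looking for? A student who *localizes* a known object must answer with a position, that is, with an exact copy of the object. We determine the price of this obligation, as the error $\epsilon$ tends to zero, for every bounded semi-algebraic body in $\mathbb R^n$, $n\ge2$, under translations, Euclidean motions, similarities and affine maps.

Only balls under similarities and ellipsoids under affine maps can be localized from $O(1/\epsilon)$ random examples. In every other case the number of examples is asymptotically between $1$ and $\dim G$ times $\epsilon^{-1}\ln(1/\epsilon)$, where $G$ is the transformation group. For a ball of known radius the constant is exactly $\lceil n/2\rceil$. An unknown polynomial object of bounded degree can be *identified* from $O(1/\epsilon)$ examples, so at high accuracy the usual order of the two tasks is reversed. The same two exceptions turn out to be the only cases that admit a separation theorem of Kirchberger's type.

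**Keywords:** PAC, proper learning, localization, identification, semi-algebraic sets, Kirchberger's theorem

## 1. Introduction

A recognition system samples points of a scene and is told which of them lie on an object. Ben-David and Lindenbaum (1998) compared two tasks that such a system may face. In *identification*, the object is an unknown member of a library of semi-algebraic sets. In *localization*, its shape is known and its position is sought. They proved that, at a fixed accuracy, the cost of identification grows polynomially with the algebraic complexity of the object, while the cost of localization grows at most logarithmically.

Knowing the shape, however, also restricts the answer. A student may have an excellent approximation of the region occupied by the object and still be unable to fit an exact copy of the object to it. We therefore fix the object, let the error $\epsilon$ tend to zero, and ask: *which objects can be localized at the rate $O(1/\epsilon)$ at which polynomial objects can be identified?*

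We answer this question for all four transformation groups considered by Ben-David and Lindenbaum. The only such objects are balls, under similarities, and ellipsoids, under affine maps. All the others require at least $(1-o(1))\epsilon^{-1}\ln(1/\epsilon)$ examples.

Reporting a position is an instance of *proper* learning. Every class of finite VC-dimension can be learned from $O(1/\epsilon)$ examples if arbitrary hypotheses are allowed (Hanneke, 2016), and properly from $O(\epsilon^{-1}\log(1/\epsilon))$ examples (Blumer et al., 1989). The work closest to ours is that of Bousquet, Hanneke, Moran and Zhivotovskiy (2020). They show that the logarithm disappears when a Helly-type number of the class is finite. When the class has arbitrarily large minimal inconsistent samples, they show that it is needed along some sequence of $\epsilon$'s, with an unspecified constant. This leaves open which geometric objects fall on which side. Lángi and Naszódi (2008) studied related separation numbers, and gave examples of convex sets whose homothetic or similar copies make them large or infinite. Our bounds cover all objects, convex or not, hold for all small $\epsilon$, and have explicit constants that are attained.

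Section 2 defines the tasks and proves the upper bounds. Section 3 develops two tools for lower bounds. Section 4 analyzes small motions and derives exact constants. Section 5 proves the classification, and Section 6 discusses its consequences.

## 2. Upper bounds for identification and localization

Throughout, $n\ge2$, and $B_r$ is the open ball of radius $r$ about the origin.

**Definition 1 (Objects and positions).**

- An *object* is a nonempty bounded semi-algebraic set $V\subset\mathbb R^n$ that equals the interior of its closure. It need not be connected.
- $G$ is one of the groups $\mathcal T$ (translations), $\mathcal E$ (Euclidean motions), $\mathcal S$ (similarities) and $\mathcal A$ (nonsingular affine maps). An element $g\in G$ is a *position*, and $gV$ is its *image*.
- The pair $(G,V)$ is *exceptional* if $G=\mathcal S$ and $V$ is a ball, or $G=\mathcal A$ and $V$ is an ellipsoid.

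**Definition 2 (The cost of localization).** Fix $0<\delta<1$. A possibly randomized student receives points drawn independently from an unknown distribution $P$, labeled by membership in an unknown image $tV$. Let $l(\epsilon)$ be the least number of examples from which some student, for all $P$ and $t$, finds with probability at least $1-\delta$ a position $g$ with $P(gV\,\Delta\,tV)\le\epsilon$. Put

$$\underline\kappa(G,V)=\liminf_{\epsilon\to0}\frac{\epsilon\, l(\epsilon)}{\ln(1/\epsilon)},\qquad \overline\kappa(G,V)=\limsup_{\epsilon\to0}\frac{\epsilon\, l(\epsilon)}{\ln(1/\epsilon)}.$$

We use the following standard facts (Bochnak, Coste & Roy, 1998; van den Dries, 1998). Sets defined from semi-algebraic sets by first-order formulas are semi-algebraic. A semi-algebraic set has finitely many components, and has measure zero if its interior is empty. A semi-algebraic family of nonempty sets, indexed by $s>0$, has a semi-algebraic selection, which is continuous for small $s$. The boundary $\partial V$ lies in the zero set of a nonzero polynomial $p_V$.

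A hyperplane or an ellipsoidal surface $W$ *carries a patch* of $V$ if $W\cap\partial V$ has nonempty interior in $W$. The equation of $W$ then divides $p_V$, so only finitely many such surfaces carry patches. Every other one meets $\partial V$ in a set of surface measure zero.

### 2.1. Tasks that need no logarithm

The first claim follows from the leave-one-out argument of Vapnik and Chervonenkis (1974).

**Claim 1.** *An unknown set $\{f>0\}$ with $\deg f\le m$ can be identified, by a set of the same form, from at most $\binom{n+m}{m}/(\epsilon\delta)$ examples. If $(G,V)$ is exceptional, then $l(\epsilon)=O(1/\epsilon)$.*

**Proof:** Let $\Lambda$ be a closed convex set in a $D$-dimensional Euclidean space of polynomials. The student takes the $f\in\Lambda$ of least norm with $f\ge1$ on the positive examples and $f\le-1$ on the negative ones, and answers $\{f>0\}$. For identification, $\Lambda$ consists of all polynomials of degree at most $m$. For ellipsoids it consists of the quadratics with Hessian $\preceq-I$, and for balls the Hessian must also be scalar. The constraints are feasible: subtract a small constant from the target's polynomial and multiply by a large one.

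Apply Helly's theorem to the constraints together with the convex set of members of $\Lambda$ of smaller norm than $f$. It shows that at most $D$ of the examples already determine $f$. By symmetry, the answer computed from $l$ examples mislabels a further one with probability at most $D/(l+1)$. Markov's inequality now gives the first statement.

In the exceptional cases $\{f>0\}$ is an image of $V$ or is empty. If it is empty, answer with a random one of $l$ disjoint balls. This adds at most $1/l$ to the expected error. □

### 2.2. The cost of a consistent position

The next lemma is the double sampling argument with a long second sample (Komlós, Pach & Woeginger, 1992).

**Lemma 1.** *Suppose there are constants $C,d$ such that, among any $M$ examples and for every $j\ge1$, at most $CM^dj^C$ sets of size $j$ occur as the set of examples mislabeled by an image. Then $\overline\kappa\le d$.*

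**Proof:** The student reports a position consistent with the examples. Fix $\kappa>d$ and an integer $b$ with $\kappa(1-1/b)>d$. Let $l=\lceil\kappa\epsilon^{-1}\ln(1/\epsilon)\rceil$ and $M=bl$. An answer with error above $\epsilon$ mislabels at least $j_0=\lfloor\epsilon(M-l)\rfloor$ of $M-l$ further examples with probability at least $1/2$. In a random ordering of the $M$ examples, a given $j$-set avoids the first $l$ places with probability at most $e^{-j/b}$. The probability of failure is therefore at most

$$2CM^d\sum_{j\ge j_0}j^Ce^{-j/b}=\epsilon^{\kappa(1-1/b)-d-o(1)},$$

which tends to zero. □

**Claim 2.** *For every pair, $\overline\kappa(G,V)\le\dim G$. If $V$ is a ball, then $\overline\kappa(\mathcal T,V)\le\lceil n/2\rceil$.*

**Proof:** The labels that $gV$ gives to $M$ points are determined by the signs of $O(M)$ polynomials of bounded degree in the entries of $g^{-1}$. On a fixed real variety of dimension $d$, such polynomials have $O(M^d)$ sign patterns (Basu, Pollack & Roy, 1996). This proves the first bound.

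For the second we use the method of Clarkson and Shor (1989). The unit ball with center $c$ mislabels an example exactly when $(c,|c|^2)$ lies in a certain half-space of $\mathbb R^{n+1}$. Fix a witness point for each error set, and perturb the half-spaces into general position, preserving their relations to the witnesses. For $M>n$, each error set of size $j$ then corresponds to a cell having a vertex interior to at most $j$ half-spaces. Each vertex serves at most $2^{n+1}$ cells.

Retain each half-space with probability $1/(j+1)$. Such a vertex becomes a vertex of the polyhedron outside the retained half-spaces with probability at least $(j+1)^{-n-1}/e$. By the Upper Bound Theorem (McMullen, 1970), this polyhedron has $O(M^{\lceil n/2\rceil})$ vertices. So Lemma 1 applies with $d=\lceil n/2\rceil$. □

## 3. Two tools for lower bounds

### 3.1. Hiding the errors of the target

The idea, which goes back to Daniely and Shalev-Shwartz (2014), is to start from data that no image fits and to delete the errors of a random target. The student then has to discover what was deleted. Let $E_g$ denote the set of labeled points that $gV$ mislabels.

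**Definition 3.** The pair $(G,V)$ *hides $q$ errors* if there is a constant $C$ such that, for every small $\alpha>0$, there are a distribution $Q$ on a set $Z$ of labeled points and a random position $t$, determined by independent variables $\theta_1,\dots,\theta_q$, satisfying:

1. $Q(E_g)\ge\alpha$ for every $g\in G$.
2. $E_t\cap Z=F_1\cup\dots\cup F_q$, where $F_j$ depends only on $\theta_j$ and $Q(F_j)\le(\alpha+C\alpha^2)/q$.
3. $\Pr[z\in E_t]\le C\alpha$ for every $z\in Z$.

**Lemma 2.** *If $(G,V)$ hides $q$ errors, then $\underline\kappa(G,V)\ge q$.*

**Proof:** Fix $\gamma>0$, and let $\alpha=(1+\gamma)\epsilon$ and $w=(\alpha+C\alpha^2)/q$. Draw $t$, and draw the examples from $Q$ conditioned on $Z\setminus E_t$. They are labeled according to $tV$. If the answer $g$ has error at most $\epsilon$, then $Q(E_g\setminus E_t)\le\epsilon$, and condition 1 gives

$$\sum_j Q(F_j\mid E_g)\ge\frac{\gamma}{1+\gamma}.$$

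Fix $j$ and all $\theta_i$ with $i\ne j$. Suppose for a moment that the examples came from $Q$ conditioned only on avoiding the sets $F_i$, $i\ne j$. Then $g$ would be independent of $\theta_j$, and by condition 3 the expectation of $Q(F_j\mid E_g)$ would be at most $C\alpha$. The true distribution of an example has density at most $1+w/(1-qw)$ with respect to this one. A successful student who uses $l$ examples therefore satisfies

$$(1-\delta)\frac{\gamma}{1+\gamma}\le qC\alpha\,\exp\frac{lw}{1-qw}.$$

Taking logarithms gives $\underline\kappa\ge q/(1+\gamma)$. Let $\gamma\to0$. □

**Claim 3.** *Suppose that for every $N$ there are $O(N)$ labeled points, divided into a nonempty set of "guards" and $q$ "rows", with $N$ marked points in each row, such that:*

- *every position that labels the guards correctly errs in every row;*
- *for every choice of one marked point in each row, some position errs on exactly the chosen points.*

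*Then $(G,V)$ hides $q$ errors.*

**Proof:** Take $N=\lfloor c/\alpha\rfloor$, with $c$ so small that there are at most $1/\alpha$ points. Give each row point mass $\alpha/q$ and divide the rest equally among the guards, each of which receives at least $\alpha$. Let $\theta_j$ be a uniformly random marked point of row $j$. □

### 3.2. Pinning an object with finitely many points

Our constructions are local, so we must prevent the student from imitating $V$ by a hugely distorted image of some small detail of it. The proof adapts a device of Peterzil and Steinhorn (1999).

**Lemma 3.** *For every neighborhood $U$ of the identity in $G$ there is a finite set $S$, disjoint from $\partial V$, such that every image that agrees with $V$ on $S$ equals $gV$ for some $g\in U$.*

**Proof:** Let $\Gamma_s$ be the set of $g$ for which $(gV\,\Delta\,V)\cap B_{1/s}$ contains no ball of radius $s$. These sets form a semi-algebraic family and shrink as $s\to0$. Writing positions as $(n+1)\times(n+1)$ matrices, let $|g|=\|g\|+\|g^{-1}\|$. Since $V$ is bounded and contains a ball, there is an $M$ with $|a|<M$ whenever $aV=V$.

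We first show that $|g|$ is bounded on some $\Gamma_s$. Otherwise there is a semi-algebraic path $g(s)\in\Gamma_s$, continuous for small $s$, with $|g(s)|>1/s$. For each $x$, the set $\{s:x\in g(s)V\,\Delta\,V\}$ either contains or misses an interval $(0,1/i)$. For a given $i$, the points $x$ for which it contains $(0,1/i)$ form a semi-algebraic set that contains no ball, hence a null set. So $g(s)V\to V$ almost everywhere.

By continuity, for each small $s$ there is an $s'<s$ such that $a_s=g(s')g(s)^{-1}$ satisfies $|a_s|=M$. Along a sequence $s\to0$, the $a_s$ converge to some $a\in G$. Passing to the limit, locally in measure, in $a_sg(s)V=g(s')V$ gives $aV=V$ almost everywhere. Both sets are interiors of their closures, so $aV=V$. This contradicts $|a|=M$.

If $gV\ne V$, then $gV\,\Delta\,V$ contains a closed ball that avoids both boundaries, so a whole neighborhood of $g$ misses $\Gamma_s$ for small $s$. By compactness, $\Gamma_s\subseteq U\cdot\{a:aV=V\}$ for small $s$. Let $S$ be a finite set, disjoint from $\partial V$, that meets every ball of radius $s$ in $B_{1/s}$. □

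Since $S$ avoids $\partial V$, all positions close enough to the identity agree with $V$ on $S$.

## 4. Small motions and exact constants

### 4.1. A second-order obstruction

Let $x_1,\dots,x_k$ be distinct points of $\partial V$. Suppose that $\tau=\pi(g)$ is a continuous open map from a neighborhood of the identity into $\mathbb R^p$, taking the identity to $0$. Suppose also that, for $g$ near the identity and $x$ near $x_i$,

$$x\in gV\iff f_i(\tau,x)>0,$$

where $f_i$ is smooth, $f_i(0,x_i)=0$ and $\nabla_xf_i(0,x_i)\ne0$. Given $q\le k$ and vectors $v_j$ tangent to $\partial V$ at $x_j$, for $j\le q$, put

$$y_i(\tau)=f_i(\tau,x_i),\qquad \xi_j(\tau)=\langle v_j,\nabla_xf_j(\tau,x_j)\rangle,\qquad T=\bigcap_i\ker dy_i.$$

All differentials are taken at $\tau=0$.

**Lemma 4.** *Assume that $k=p-q+1$ and $\dim T=q$. Assume that some combination $\sum\mu_iy_i$, with $\mu_1,\dots,\mu_q\ne0$, has zero differential, and that on $T$ its quadratic Taylor term is positive definite and equals $\sum_j(d\xi_j)^2$. Then $(G,V)$ hides $q$ errors.*

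**Proof:** The forms $dy_2,\dots,dy_k$ have common kernel $T$, and the $d\xi_j$ are independent on $T$. So $\xi_1,\dots,\xi_q,y_2,\dots,y_k$ are local coordinates. Fix $N$, and let $\rho>0$ be sufficiently small in terms of $N$. For $j\le q$ and $i>q$ put

$$X_j=\xi_j/\rho,\qquad Y_j=\mu_jy_j/\rho^2,\qquad D_j=X_j^2-Y_j,\qquad Y_i=y_i/\rho^2.$$

If $X_1,\dots,X_q,Y_2,\dots,Y_k$ are bounded, then $\tau=O(\rho)$ and $\tau$ is within $O(\rho^2)$ of $T$. The hypothesis then gives

$$\sum_{j\le q}D_j=\sum_{i>q}\mu_iY_i+O(\rho).\tag{1}$$

For bounded $a,b$ and a suitable bounded $\beta$, Taylor's formula at the point $x=x_j-2a\rho v_j/\mu_j+\beta\rho^2\nabla_xf_j(0,x_j)$ gives

$$\mu_jf_j(\tau,x)/\rho^2=Y_j-2aX_j+b+O(|\tau|+\rho).$$

By choosing the label of $x$, we can thus demand either sign of $Y_j-2aX_j+b$, up to an error $O(|\tau|+\rho)$. Likewise, a point near $x_i$ can demand either sign of $Y_i+b$.

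Let $d=1/N$ and $d'=d/(4q)$, and choose $0<\zeta\le1$ with $\zeta\sum|\mu_i|\le d^2/16$. Row $j$ consists of the demands

$$D_j<(X_j-a)^2-d^2/2,\qquad a\in d\mathbb Z\cap[-2,2].$$

They have the required form because $X_j^2$ cancels. Those with $0<a\le1$ are marked. The guards are the demands

$$D_j<(X_j-a)^2+d'^2/2\quad(a\in d'\mathbb Z\cap[-2,2]),\qquad Y_j<2,\qquad -\zeta<Y_i<\zeta,$$

together with a set $S$ from Lemma 3, labeled by $V$, that confines $g$ to a fixed neighborhood in which all these expansions hold. There are $O(N)$ points in all.

Suppose that a position satisfies the guards. Those with $a=\pm2$ give $Y_j\ge4|X_j|-O(1)$, and the others give $Y_j\le O(1)$ and $Y_i=O(1)$. Hence all the rescaled coordinates are bounded, $\tau=O(\rho)$, and all the error terms are $O(\rho)$. The same guards now give $|X_j|<2$. The guard with $a$ nearest to $X_j$ gives $D_j\le d'^2$, for every $j$. By (1),

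$$D_j\ge-d^2/16-(q-1)d'^2-O(\rho)>-d^2/8.$$

But the point of row $j$ with $a$ nearest to $X_j$ requires $D_j\le-d^2/4+O(\rho)$. So the position errs in every row.

Conversely, given marked values $a_1,\dots,a_q$, choose $\tau$ with $X_j=a_j$ for all $j$, $Y_j=a_j^2$ for $2\le j\le q$, and $Y_i=0$ for $i>q$. By (1), every $D_j$ is $O(\rho)$, so exactly the chosen demands fail. Since $\pi$ is open, $\tau$ comes from a position so close to the identity that it labels $S$ correctly. Claim 3 applies. □

### 4.2. Translates of smooth objects

**Theorem 1.** *If $\partial V$ is a smooth hypersurface, then $\underline\kappa(\mathcal T,V)\ge\lceil n/2\rceil$. In particular, for a ball of known radius,*

$$l(\epsilon)=\bigl(\lceil n/2\rceil+o(1)\bigr)\frac{\ln(1/\epsilon)}{\epsilon}.$$

**Proof:** Let $q=\lceil n/2\rceil$ and $k=n-q+1$, so that $k\ge q$. Let the unit vectors $u_1,\dots,u_k$ be the vertices of a regular $(k-1)$-simplex centered at the origin. By Sard's theorem, after a generic rotation they are all regular values of the Gauss map of $\partial V$. Let $x_i$ maximize $\langle u_i,x\rangle$ on $\overline V$. Near $x_i$ write $V=\{f_i>0\}$, with $\nabla f_i(x_i)=-u_i$. The Hessian $H_i$ of $f_i$ at $x_i$ is negative semidefinite and nondegenerate on $u_i^\perp$, hence negative definite there.

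For the translation by $\tau$ we have

$$y_i(\tau)=f_i(x_i-\tau)=\langle u_i,\tau\rangle+\tfrac12H_i(\tau,\tau)+O(|\tau|^3).$$

So $T=\{u_1,\dots,u_k\}^\perp$ has dimension $q$, the function $-\sum y_i$ has zero differential, and its quadratic term is positive definite on $T$. Write this term as a sum of squares of $q$ linear forms on $T$. Since $H_j$ is definite on $T$, some $v_j\in T$ makes $d\xi_j=-H_j(v_j,\cdot)$ equal to the $j$-th form. Lemmas 4 and 2 give the lower bound, and Claim 2 matches it for balls.[1] □

### 4.3. Objects that attain the upper bound

**Claim 4.** *For each $G$ there is an object with $\underline\kappa=\overline\kappa=\dim G$.*

**Proof:** Let $p=\dim G$. A nonzero affine vector field does not vanish everywhere. So there are points $x_j$ and unit vectors $u_j$ such that the functions $X_j(g)=\langle u_j,g^{-1}x_j-x_j\rangle$, $j\le p$, are coordinates near the identity. By perturbation we may take the $x_j$ distinct, and find $p$ further points $x_j'$ with the same property. Choose unit vectors $w_j\perp u_j$ and a small $\eta$. Let $V$ be the union of the $p$ thin fins and $p$ half-balls

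$$\{x_j+x:x\in B_\eta,\ |\langle u_j,x\rangle|<\langle w_j,x\rangle^2\},\qquad \{x_j'+x:x\in B_\eta,\ \langle u_j,x\rangle>0\}.$$

The guards are a set from Lemma 3 and the points $x_j'\pm\rho u_j$, all labeled by $V$. For some constant $C$ and all small $\rho$, they force $\max|X_j|\le C\rho$ and are satisfied when $\max|X_j|\le\rho/C$.

Let $d=\rho/(CN)$. Row $j$ consists of the negative points $x_j+\sqrt{3d/4}\,w_j-i\,d\,u_j$, for integers $|i|\le C^2N+1$. Those with $1\le i\le N$ are marked. For a position that satisfies the guards, such a point is mislabeled exactly when $|X_j-i\,d|<3d/4+O(\rho^{3/2})$. For small $\rho$ this happens at least once in every row, and exactly once when $X_j/d$ is an integer. Apply Claim 3, Lemma 2 and Claim 2. □

## 5. The objects that can be localized without a logarithm

**Theorem 2.** *If $(G,V)$ is exceptional, then $l(\epsilon)=O(1/\epsilon)$. Otherwise $(G,V)$ hides one error, and*

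$$1\le\underline\kappa(G,V)\le\overline\kappa(G,V)\le\dim G.$$

By Claims 1 and 2 and Lemma 2, it remains to hide one error. We place the object between two walls that it just fails to fit, and slide it along them.

### 5.1. Sliding between two walls

Let $H$ be a subgroup of $G$. A *wall* is a compact piece of an $H$-orbit, with one label on all its points. We use two kinds.

- $H=SO(n)$, and the wall is a sphere about the origin with its uniform measure.
- $H=\{h_\sigma\}$ is a copy of $\mathbb R^{n-1}$, and the wall is $\{h_\sigma x:\sigma\in I\}$, where $I$ is a fixed cube and $\sigma$ is uniform.

Given a pair of walls depending on a parameter $\lambda$, let $e_\lambda(g)$ be the average of the fractions of the two walls that $gV$ mislabels. By dominated convergence, each fraction is continuous in the position and the wall wherever the wall meets $\partial(gV)$ in a null set.

We say that $g$ *crosses* a wall if it mislabels a point of the wall that is not on $\partial(gV)$. A crossing survives small changes of the position and the wall, and keeps $e_\lambda$ bounded away from zero during these changes.

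Finally, a set $K$ of positions *clears the rims* if there is a $\sigma_0>0$ such that, for all $\lambda$, no $g\in K$ mislabels a point $h_\sigma x$ with $\sigma$ within $2\sigma_0$ of $\partial I$. For spheres this condition is void.

**Lemma 5.** *Let $K\subset G$ be a compact set that clears the rims, and let $\mathcal N$ be a neighborhood of $K$. Suppose that for every small $\alpha>0$ there is a $\lambda$ with $\inf_{\mathcal N}e_\lambda=\inf_Ke_\lambda=2\alpha$. Then $(G,V)$ hides one error.*

**Proof:** Choose $U$ with $KU\subseteq\mathcal N$, and take $S$ from Lemma 3. By compactness there is a neighborhood $H_0$ of the identity in $H$ such that $g^{-1}hgV$ agrees with $V$ on $S$ for all $g\in K$ and $h\in H_0$. For walls of the second kind, take $H_0$ inside $\{|\sigma|\le\sigma_0\}$.

Given $\alpha$ and $\lambda$, choose $g_0\in K$ with $e_\lambda(g_0)\le2\alpha+\alpha^2$. Let $Q$ put mass $1/4$ on each wall, and spread mass $1/2$ evenly over $g_0S$, labeled by $g_0V$. A position that errs on $g_0S$ has error at least $1/(2|S|)\ge\alpha$. Any other position has the same image as a member of $\mathcal N$. This proves condition 1 of Definition 3.

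Let $t=hg_0$, with $h$ Haar-uniform in $H_0$. Then $t$ labels $g_0S$ correctly, and its errors on the walls are those of $g_0$, moved by $h$. This gives condition 2. A wall point $z$ is mislabeled only if $h^{-1}z$ is an error of $g_0$ on that wall. The distribution of $h^{-1}z$ has bounded density with respect to the invariant measure of the orbit, so this event has probability $O(\alpha)$. This is condition 3. □

### 5.2. Translations

Choose orthonormal coordinates so that no horizontal hyperplane carries a patch, and so that the height has infimum $0$ and supremum $w$ on $V$. Let $H$ be the group of horizontal translations. The walls are large negative cubes at heights $0$ and $w-\lambda$. Let $\mathcal N$ consist of the translations of length at most $\eta$, and let $0\le\lambda\le\eta$.

The error $e_\lambda$ depends only on $\lambda$ and on the vertical component $z$ of the translation, and it is continuous. As $V$ has finitely many components, it meets every horizontal hyperplane slightly above $0$ or slightly below $w$. So for small $\eta$ the error vanishes exactly when $z\ge0$ and $z+\lambda\le0$, that is, when $z=\lambda=0$.

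It follows that $\min_{\mathcal N}e_\lambda$ is continuous and vanishes only at $\lambda=0$. Its small values are attained in the set $K$ of vertical translations of length at most $\eta/2$. Lemma 5 proves Theorem 2 for $\mathcal T$.

### 5.3. Concentric spheres

For the other groups we take $H=SO(n)$ and start from an extremal fit.

- For $\mathcal E$, fix $r>0$ larger than the radius of every sphere that carries a patch. Let $R$ be least such that some image lies in $\{r<|x|<R\}$. The walls are the negative spheres of radii $r$ and $R-\lambda$.
- For $\mathcal S$ and $\mathcal A$, let $r$ be largest such that some image satisfies $B_r\subseteq gV\subseteq B_1$. Since the pair is not exceptional, $r<1$. The walls are the positive sphere of radius $r+\lambda$ and the negative sphere of radius $1$.

The extrema are attained, by compactness and because $V$ is the interior of its closure. The positions that attain them form a compact set $K_0$.

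**Claim 5.** *There are a compact neighborhood $\mathcal N$ of $K_0$ and a $\lambda_1>0$ such that, for $0\le\lambda\le\lambda_1$, every $g\in\mathcal N$ crosses a wall, unless $\lambda=0$ and $g\in K_0$.*

**Proof:** Pick a point in each component of $V$ and of $\mathbb R^n\setminus\overline V$. Let $g$ be near $K_0$ and let $\lambda$ be small. For $\mathcal E$, the images of the points picked in $V$ lie strictly between the walls. For $\mathcal S$ and $\mathcal A$ they lie strictly inside the outer wall, and the images of the other points lie strictly outside the inner wall.

If $g$ crosses no wall, then $gV$ misses the negative walls and its exterior misses the positive one. Each component therefore stays on the same side as its point. Thus $gV\subseteq\{r<|x|<R-\lambda\}$ in the first case, and $B_{r+\lambda}\subseteq gV\subseteq B_1$ in the second. Extremality gives $\lambda=0$ and $g\in K_0$. □

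Let $K$ be a compact neighborhood of $K_0$ in the interior of $\mathcal N$. By Claim 5 and compactness, there is a $c>0$ with $e_\lambda\ge c$ on $\mathcal N\setminus K$ for all $\lambda\in[0,\lambda_1]$, and

$$\phi(\lambda)=\min\{c,\ \inf\nolimits_{\mathcal N}e_\lambda\}$$

is positive for $0<\lambda\le\lambda_1$. So Lemma 5 applies as soon as $\phi$ is continuous for small $\lambda>0$ and tends to $0$ with $\lambda$.

For $\mathcal E$, no wall carries a patch of any image. Hence $\phi$ is continuous and $\phi(0)=0$, which proves Theorem 2 for $\mathcal E$.

From now on $G$ is $\mathcal S$ or $\mathcal A$. Call $g$ *jammed at $\lambda$* if both walls carry patches of $gV$. In that case $r+\lambda$ is the ratio of two concentric homothetic ellipsoids that carry patches of $V$. So jamming occurs at only finitely many $\lambda$.

**Claim 6.** *If some $g\in K_0$ is not jammed at $0$, then $(G,V)$ hides one error.*

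**Proof:** If the sphere of radius $r$ carries no patch of $gV$, then $e_\lambda(g)\to0$ as $\lambda\to0$. Otherwise the unit sphere carries none. The dilate of $gV$ by $1+2\lambda/r$ then makes no error on the inner wall, and its error on the outer wall tends to $0$. In both cases $\phi(\lambda)\to0$.

Now let $\lambda>0$ be small, so that no position is jammed at $\lambda$, and let $\lambda_i,\lambda_i'\to\lambda$. To prove continuity it suffices to show that $\phi(\lambda_i')\le\phi(\lambda_i)+o(1)$. We may assume that $\phi(\lambda_i)<c$. Passing to a subsequence, take $g_i\to g^*$ in $K$ with $e_{\lambda_i}(g_i)=\phi(\lambda_i)+o(1)$.

If the inner wall at $\lambda$ carries no patch of $g^*V$, then $e_{\lambda_i'}(g_i)=e_{\lambda_i}(g_i)+o(1)$. Otherwise the outer wall carries none, and we dilate $g_i$ by $(r+\lambda_i')/(r+\lambda_i)$. The new position lies in $\mathcal N$ for large $i$. Its inner error at $\lambda_i'$ equals that of $g_i$ at $\lambda_i$, and its outer error has changed by $o(1)$. □

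### 5.4. Jammed objects

It remains to treat objects, such as a spherical shell or a gear, for which every $g\in K_0$ is jammed at $0$. Replacing $V$ by an image, we assume that the identity lies in $K_0$. Thus $B_r\subseteq V\subseteq B_1$, and both spheres carry patches.

Call a point of either sphere *good* if, near that point, $V$ coincides with the ball bounded by the sphere. A point interior to a patch is good unless another irreducible factor of $p_V$ vanishes there. So each sphere has a nonempty open set of good points.

**Claim 7.** *If $n\ge3$, or if $n=2$ and one of the two circles lies in $\partial V$, then $(G,V)$ hides one error.*

**Proof:** We first find a hyperplane $u^\perp$ and a finite set $Z_0\subset u^\perp$ of good points such that every quadratic vanishing on $Z_0$ vanishes on $u^\perp$. For $n=2$, take three good points on a line through the origin. For $n\ge3$, let $u^\perp$ contain a good point of each sphere. If a quadratic vanishes at all good points of $u^\perp$, its restriction to $u^\perp$ is divisible by both $|x|^2-1$ and $|x|^2-r^2$, and so is zero. By finite dimensionality, finitely many of these points suffice.

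Let $\Lambda$ be the span of the affine functions and $|x|^2$ if $G=\mathcal S$, and the space of all quadratics if $G=\mathcal A$. In the first case put $L=1$ and $Z_1=Z_0$. In the second, form $Z_1$ by adding to $Z_0$ a generic $n$-tuple of good points of the outer sphere. These points lie off $u^\perp$ and span an affine hyperplane $\{L=0\}$ that misses $Z_0$ and the origin. In both cases, the members of $\Lambda$ that vanish on $Z_1$ are exactly the multiples of

$$\psi(x)=\langle u,x\rangle L(x).$$

Let $p=\dim\Lambda-1$. Choose $x_1,\dots,x_p\in Z_1$ whose evaluations form a basis of the functionals on $\Lambda$ that annihilate $\psi$. Since $\psi(0)=0$, there are $\nu_i$ with $f(0)=\sum\nu_if(x_i)$ for all $f\in\Lambda$. In particular $\sum\nu_i=1$, and we may assume that $\nu_1\ne0$.

Write $|g^{-1}x|^2=x^TAx-2b^Tx+b^TA^{-1}b$, and let $\pi(g)$ be the polynomial $\tau(x)=x^T(I-A)x+2b^Tx$. This is a continuous open map into the $p$-dimensional space $\{\tau\in\Lambda:\tau(0)=0\}$. Near $x_i$, membership in $gV$ is decided by the sign of

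$$f_i(\tau,x)=|x_i|^2-|x|^2+\tau(x)-b^TA^{-1}b.$$

Hence $y_i=\tau(x_i)-b^TA^{-1}b$, $T=\mathbb R\psi$, and $-\sum\nu_iy_i=b^TA^{-1}b$. The quadratic term of this last function is $|b|^2=|\nabla\tau(0)|^2/4$. It is positive definite on $T$, because $\nabla\psi(0)=L(0)u\ne0$.

Exactly one factor of $\psi$ vanishes at $x_1$, and its zero hyperplane is transversal to the sphere through $x_1$. So for some tangent vector $v_1$, the form $\xi_1=\langle v_1,\nabla\tau(x_1)\rangle$ is nonzero on $T$. After rescaling $v_1$, Lemma 4 applies with $q=1$, $k=p$ and $\mu_i=-\nu_i$. □

In the last case the patches may be two short arcs. We release the jam by opening the circles into logarithmic spirals, which cannot share an arc with an algebraic curve.

**Claim 8.** *If $n=2$ and neither circle lies in $\partial V$, then $(G,V)$ hides one error.*

**Proof:** Identify the plane with $\mathbb C$. There are points $x^+\in V$ with $|x^+|=r$ and $x^-\notin\overline V$ with $|x^-|=1$. Let $h_\sigma$ be multiplication by $e^{(\omega+i)\sigma}$, and take the positive wall $\{(1+\lambda/r)h_\sigma x^+\}$ and the negative wall $\{h_\sigma x^-\}$, with $0\le\sigma\le2\pi$. For $\omega=0$ these are the walls of Section 5.3.

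Let $\Sigma\subset\mathcal N$ be a small compact neighborhood of the identity among the positions whose linear part is symmetric. If $g\in\Sigma\cap K_0$, then $g^{-1}$ maps the unit circle to one of the finitely many ellipses that carry patches, and hence to itself. So $g$ is orthogonal, symmetric and near the identity, and therefore equals the identity. Since $x^\pm\notin\partial V$, we may also assume that $\Sigma$ clears the rims for all small $|\lambda|$ and $|\omega|$.

Let $K'$ be a compact neighborhood of the identity in the relative interior of $\Sigma$. Fix a small $\lambda_2>0$. For $\omega=0$ the following hold, the first two by Claim 5 and compactness:

1. For $|\lambda|\le\lambda_2$, every position in the closure of $\Sigma\setminus K'$ crosses a wall.
2. For $\lambda=\lambda_2$, every position in $\Sigma$ crosses a wall.
3. For $\lambda=-\lambda_2$, a slight contraction of $V$ contains the positive wall, and its closure misses the negative wall.

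All three conditions persist for some small $\omega\ne0$, which we now fix.

A polynomial that has infinitely many zeros on a compact arc of a spiral vanishes on the whole spiral, by analyticity. It is then the zero polynomial, because the spiral meets every line through the origin infinitely often. So the walls meet the boundary of every image in a finite set, and $e_\lambda(g)$ is continuous. By conditions 2 and 3, $\min_\Sigma e_\lambda$ takes all small positive values. By condition 1, these values are attained in $K'$.

By polar decomposition, $\mathcal N'=\{h_\sigma g:|\sigma|\le\sigma_0,\ g\in\Sigma\}$ is a neighborhood of $K'$ in $G$. Since $\Sigma$ clears the rims, $e_\lambda(h_\sigma g)=e_\lambda(g)$ there. Lemma 5 applies to $K'$ and $\mathcal N'$. □

This completes the proof of Theorem 2.

## 6. Consequences for recognition and separation

Suppose that $V=\{f>0\}$ is a polynomial object of degree $m$, so that all its images belong to the library of such sets. Claim 1 and Theorem 2 allow us to compare a student who knows only $m$ with a student who knows $V$ and must report its position.

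**Corollary 1.** *Unless $(G,V)$ is exceptional, localizing $V$ requires $\Omega(\log(1/\epsilon))$ times as many examples as identifying an unknown polynomial set of degree $m$.*

This is consistent with the theorems of Ben-David and Lindenbaum, whose comparison fixes the accuracy and lets the degree grow. Our comparison takes the limits in the other order. It also concerns the worst case: the hard distributions depend on $\epsilon$ and on the target, and they are far from uniform.

The constructions have a purely geometric consequence as well. Kirchberger (1903) proved that a finite set of labeled points can be separated by a half-space whenever every $n+2$ of them can. Lay (1971) proved an analogue for spheres.

**Corollary 2.** *The following are equivalent.*

1. *There is an $h$ such that a finite set of labeled points agrees with some image of $V$ whenever each of its subsets of at most $h$ points does.*
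2. *The pair $(G,V)$ is exceptional.*

**Proof:** Suppose that the pair is exceptional. A set with no positive points agrees with a distant image. For any other set, apply Helly's theorem to the conditions $f(x)>0$ or $f(x)\le0$ and to the convex cone of quadratics with negative definite Hessian (scalar Hessian, for balls).

Otherwise the pair hides one error. Given $h$, take a small $\alpha<1/(Ch)$ in Definition 3. By condition 3, any $h$ points of $Z$ agree with some image $tV$. The sets $E_g$ form a class of finite VC-dimension, and each has measure at least $\alpha$. By the $\epsilon$-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989), some finite subset of $Z$ meets all of them. This subset agrees with no image. □

Both constants in Theorem 2 are attained: the lower one by a disc under translations, and the upper one, for every group and dimension, by the objects of Claim 4. We do not know whether $\underline\kappa=\overline\kappa$ for every object. Nor do we know whether the smallest constant of a non-exceptional pair grows with $n$, as Theorem 1 shows that it does for translates of smooth objects.

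## Notes

1. This construction was suggested by the work of Edelsbrunner and Pach (2024), who extend Lenz's configurations of orthogonal circles to obtain unions of $N$ congruent balls with $\Theta(N^{\lceil n/2\rceil})$ voids. Lemma 4 keeps only the second-order structure of such configurations. Bousquet et al. (2020) record, as folklore, specially built classes of VC-dimension $d$ whose proper sample complexity is $\Omega(d\epsilon^{-1}\log(1/\epsilon))$. Lemma 2 is a bound of that type which keeps track of the constant.
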